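\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\md}{\,\mathrm{d}}

\begin{document}

\title{Quantum compressed sensing with tight frames:\\ a proof by uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ohliger, Nesme, Gross, Liu and Eisert showed that trace-norm minimization reconstructs a quantum state of rank $r$ and dimension $n$ from $O(rn\,\mathrm{polylog}(n))$ expectation values, if the observables are drawn from a tight frame of Fourier type. We give a short, self-contained proof. It follows the cone of possible reconstruction errors and shows, by taking a midpoint, that each measurement shrinks this cone by a definite factor on average. The tools are H\"older's and Markov's inequalities. No dual certificate, golfing scheme, matrix concentration bound or chaining argument is needed. The proof tolerates a larger set of exceptional observables than the original one, and the new tolerance is optimal up to a factor of two. The method also extends to frames that are not of Fourier type.
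\end{abstract}

\section{Introduction}

A general quantum state in dimension $n$ is specified by $n^2-1$ expectation values, but the states one aims to prepare in a laboratory often have rank $r\ll n$. Quantum compressed sensing \cite{letter,gross}, which grew out of low-rank matrix recovery \cite{rfp,cr}, reconstructs such states from $O(rn\log^2n)$ random measurement settings. Ohliger, Nesme, Gross, Liu and Eisert \cite{source} carried this result from operator bases over to \emph{tight frames}, which include continuous families of measurements in quantum optics. Their main theorem \cite[Theorem 2]{source} concerns frames of \emph{Fourier type}, in which all observables outside a small exceptional set have small operator norm.

The simplest proofs we know of such results use the golfing scheme \cite{letter,gross,recht}, which is also the route taken in a recent textbook treatment of matrix completion \cite{book}. One first establishes an operator Bernstein inequality. It is applied once to the sampling operator on a tangent space, and once more to the component orthogonal to that space. One then builds an approximate dual certificate from independent batches of measurements, and shows that an approximate certificate is enough. To allow for exceptional observables, Ref.~\cite{source} conditions on not drawing any, following Ref.~\cite{ripless}, and derives both tail bounds again. The other established route proves a restricted isometry property by chaining \cite{liu}. The recent optimal bounds for matrix completion \cite{hariri,yan} rest on more elaborate certificates.

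In this article, all of those steps are replaced by one observation. Take the point of the error cone, within a suitable unit ball, that lies furthest in a given direction. A new measurement tends to cut this point off, so the next such point lies some distance away. If the ball is uniformly convex, the midpoint of the two lies well inside it, and this forces the second point to reach less far than the first. We obtain the following results:
\begin{enumerate}
\item We prove the \emph{Fourier-type theorem} with $O(\nu rn\log^2n)$ settings and explicit constants, where $\nu$ is the incoherence parameter. The proof consists of three short deterministic lemmas and one expectation value.
\item \emph{Exceptional observables} need no separate argument. For normalized frames, their probability may be $1/(2n^2)$, compared with $1/(16\sqrt r n^2m)$ for $m$ settings in Ref.~\cite{source}. We also show that a normalization used tacitly in that reference cannot simply be dropped.
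\item As a supplement, we deduce the \emph{non-Fourier-type theorem} \cite[Theorem 3]{source} for normalized frames from the same lemmas and a standard moment inequality.
\end{enumerate}

The ingredients have a history. The description of recovery by a cone is standard \cite{rfp,crpw}. Uniform convexity of Schatten norms is due to Tomczak-Jaegermann \cite{tj}, and its sharp form to Ball, Carlen and Lieb \cite{bcl}. Replacing the $1$-norm by a nearby uniformly convex norm is familiar from online learning \cite{gls} and from the chaining bounds of Ref.~\cite{gmpt}, on which Ref.~\cite{liu} draws. An expected contraction for each random hyperplane is the mechanism of the randomized Kaczmarz method \cite{sv} and of its strongly convex variants \cite{sl}, which are the closest relatives of our argument. For vectors, an entropic descent has recently been used to prove restricted isometry \cite{bik}. What is new here, to our knowledge, is to apply such a contraction to the support function of the error cone, which gives exact recovery directly.

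Section 2 fixes the setting. Section 3 states and proves the main theorem and examines its hypothesis. Section 4 and the appendix treat frames of non-Fourier type and are not needed for the main theorem.

\section{Quantum compressed sensing}

We work in the real space of Hermitian $n\times n$ matrices, $n\ge2$, with scalar product $(A,B)=\Tr(AB)$ and an orthonormal basis $E_1,\dots,E_{n^2}$. We write $\|\cdot\|_p$ for the Schatten norms, which decrease with $p$, and $\|\cdot\|=\|\cdot\|_\infty$. H\"older's inequality \cite{bhatia} states that
\[
|\Tr(A_1\cdots A_k)|\le\|A_1\|_{p_1}\cdots\|A_k\|_{p_k}\qquad\text{if }\textstyle\sum_i1/p_i=1 .
\]
The norms $\|\cdot\|_p$ and $\|\cdot\|_q$ are dual to each other if $1/p+1/q=1$.

\subsection{Tight frames and efficient reconstruction}

\begin{definition}[Tight frame]
A family $(w_\alpha)_{\alpha\in S}$ of Hermitian matrices, indexed by a probability space $(S,\mu)$, is a tight frame if
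\begin{equation}\label{eq:tight}
\int_S(w_\alpha,X)^2\md\mu(\alpha)=\frac{\|X\|_2^2}{n^2}\qquad\text{for all Hermitian }X.
\end{equation}
It is normalized if $\|w_\alpha\|_2=1$ for all $\alpha$.
\end{definition}

Let $\rho$ be a state of rank $r$. We draw $w_1,\dots,w_m$ independently from the frame and solve
\begin{equation}\label{eq:program}
\min_\sigma\|\sigma\|_1\quad\text{subject to}\quad(w_i,\sigma)=(w_i,\rho),\quad i=1,\dots,m.
\end{equation}
Let $p_f(\rho)$ be the probability that $\rho$ is not the unique solution. As in Ref.~\cite{source}, compressed sensing is called \emph{efficient} if $p_f(\rho)<1/2$ for some $m=O(rn\,\mathrm{polylog}(n))$.

\subsection{The cone of reconstruction errors}

Let $Q$ be the projector onto the kernel of $\rho$. The map $\PT X=X-QXQ$ is the orthogonal projection onto $T=\{X:QXQ=0\}$. Since $\PT X=(\id-Q)X+QX(\id-Q)$, the elements of $T$ have rank at most $2r$. Define the closed convex cones
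\begin{equation}\label{eq:cone}
K=\{X:\ (\sgn\rho,X)+\|QXQ\|_1\le0\},\qquad K_k=K\cap w_1^\perp\cap\dots\cap w_k^\perp,
\end{equation}
where $w^\perp=\{X:(w,X)=0\}$ and $K_0=K$. We need two standard facts about them.

\begin{lemma}[Error cone]\label{lem:cone}
If $K_m=\{0\}$, then $\rho$ is the unique solution of (\ref{eq:program}). Moreover, $\|X\|_1^2\le6r\|X\|_2^2$ for all $X\in K$.
\end{lemma}

\noindent Proof: The matrix $\sgn\rho+\sgn(QXQ)$ has operator norm one. Pairing it with $\rho+X$ gives
\[
\|\rho+X\|_1\ge\|\rho\|_1+(\sgn\rho,X)+\|QXQ\|_1 .
\]
Hence every solution $\rho+X$ of (\ref{eq:program}) has $X\in K_m$. For $X\in K$,
\[
\|X\|_1\le\|\PT X\|_1+\|QXQ\|_1\le\|\PT X\|_1-(\sgn\rho,X)\le(\sqrt{2r}+\sqrt r)\|X\|_2,
\]
and $(\sqrt2+1)^2<6$. \qed

\section{Fourier-type compressed sensing}

The main theorem asks that the observables of small operator norm carry at least half of the integral (\ref{eq:tight}).

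\begin{theorem}[Fourier type]\label{thm:main}
Let $(w_\alpha)_{\alpha\in S}$ be a tight frame, let $\nu>0$, and put $C=\{\alpha:\|w_\alpha\|^2>\nu/n\}$. Suppose that
\begin{equation}\label{eq:hyp}
\int_{S\setminus C}(w_\alpha,X)^2\md\mu(\alpha)\ge\frac{\|X\|_2^2}{2n^2}\qquad\text{for all Hermitian }X.
\end{equation}
This holds in particular if
\begin{enumerate}
\item[(a)] $\mu(C)=0$, or
\item[(b)] $\mu(C)\le1/(2n^2)$ and $\|w_\alpha\|_2\le1$ for $\alpha\in C$.
\end{enumerate}
Then, for every state $\rho$ of rank $r$ and every $m$,
\begin{equation}\label{eq:main}
p_f(\rho)\le2n^3\exp\Bigl(-\frac{m}{261\,\nu rn\lceil\ln n\rceil}\Bigr).
\end{equation}
Thus $m=O(\nu rn\log^2n)$ settings suffice, and compressed sensing is efficient if $\nu=O(\mathrm{polylog}(n))$.
\end{theorem}

Each of (a) and (b) implies (\ref{eq:hyp}), because $C$ contributes at most $\|X\|_2^2\int_C\|w_\alpha\|_2^2\md\mu$ to (\ref{eq:tight}). Case (a) is the ``perfect'' case of \cite[Theorem 2]{source}. Case (b) contains the ``imperfect'' one, where $\mu(C)\le1/(16\sqrt rn^2m)$ is assumed. The normalization on $C$ is missing from the statement in Ref.~\cite{source}, but it is used in the proof, in the application of Jensen's inequality in Section 2.5.2. Example \ref{ex:weight} below shows that the statement is false without some condition of this kind.

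\subsection{Uniform convexity}

Throughout this section, $q=2\lceil\ln n\rceil$ and $1/p+1/q=1$. The next lemma is a weak form of the inequality of Ref.~\cite{bcl}. As $q$ is even, it has a classical proof by expansion and duality \cite{tj,bcl}, which we include.

\begin{lemma}[Uniform convexity]\label{lem:convex}
For all Hermitian $U$ and $V$,
\[
\|U\|_p^2+\frac1q\|V\|_p^2\le\frac{\|U+V\|_p^2+\|U-V\|_p^2}{2}.
\]
\end{lemma}

\noindent Proof: Put $s=\|U\|_p$ and $t=\|V\|_p/q$. By duality there are Hermitian $A,B$ with $\|A\|_q=s$, $(A,U)=s^2$, $\|B\|_q=t$ and $(B,V)=qt^2$. Expand $\|A\pm B\|_q^q=\Tr(A\pm B)^q$ and average over the sign. Words with an odd number of factors $B$ cancel, and H\"older's inequality bounds the others:
\[
\frac12\sum_\pm\|A\pm B\|_q^q\le\sum_{j=0}^{q/2}\binom q{2j}s^{q-2j}t^{2j}\le(s^2+qt^2)^{q/2}.
\]
The last step uses $\binom q{2j}=\binom{q/2}j\prod_{i=0}^{j-1}\frac{q-2i-1}{2i+1}\le\binom{q/2}jq^j$. By concavity of $x\mapsto x^{2/q}$, the average of $\|A\pm B\|_q^2$ is therefore at most $s^2+qt^2$. Now average the inequality
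\[
\|U\pm V\|_p^2\ge2(A\pm B,U\pm V)-\|A\pm B\|_q^2
\]
over the sign. The right-hand side becomes at least $2(s^2+qt^2)-(s^2+qt^2)=\|U\|_p^2+\|V\|_p^2/q$. \qed

\subsection{The effect of one measurement}

We measure the extent of a closed convex cone $L$ in the direction of a Hermitian matrix $G$ by
\[
h_G(L)=\max\{(G,X):\ X\in L,\ \|X\|_p\le1\}.
\]
This quantity is nonnegative and monotone in $L$. If it is positive, every maximizer has $\|X\|_p=1$. We read $0/0$ as $0$.

\begin{lemma}[Cutting a cone]\label{lem:cut}
Let $X$ be a maximizer for $h_G(L)$. Then, for every observable $w$,
\[
h_G(L\cap w^\perp)^2\le\Bigl(1-\frac{(w,X)^2}{4q\|w\|_q^2}\Bigr)h_G(L)^2 .
\]
\end{lemma}

\noindent Proof: Let $X'$ be a maximizer for $h_G(L\cap w^\perp)$. The midpoint $M=(X+X')/2$ lies in $L$, and $(G,X')\le(G,X)$, so
\[
h_G(L\cap w^\perp)\le(G,M)\le\|M\|_p\,h_G(L).
\]
Lemma \ref{lem:convex} with $U=M$ and $V=(X-X')/2$ gives $\|M\|_p^2\le1-\|X-X'\|_p^2/(4q)$. Finally, $|(w,X)|=|(w,X-X')|\le\|w\|_q\|X-X'\|_p$. \qed

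\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $G$ be one of the $2n^2$ matrices $\pm E_j$. We claim that\footnote{By compactness, $h_G(K_k)$ is an upper semicontinuous, and hence measurable, function of $w_1,\dots,w_k$.}
\begin{equation}\label{eq:step}
\EE\bigl[h_G(K_{k+1})^2\bigm|w_1,\dots,w_k\bigr]\le(1-\eta)\,h_G(K_k)^2,\qquad\eta=\frac1{48e\,q\nu rn}.
\end{equation}
Fix $w_1,\dots,w_k$. If $h_G(K_k)=0$, both sides vanish. Otherwise let $X$ be a maximizer. By Lemma \ref{lem:cone},
\[
1=\|X\|_p^2\le\|X\|_1^2\le6r\|X\|_2^2 .
\]
For $\alpha\notin C$ we have $\|w_\alpha\|_q^2\le n^{2/q}\|w_\alpha\|^2\le e\nu/n$. Dropping the contribution of $C$ and using (\ref{eq:hyp}), we find
\[
\int_S\frac{(w_\alpha,X)^2}{4q\|w_\alpha\|_q^2}\md\mu(\alpha)\ge\frac n{4eq\nu}\cdot\frac{\|X\|_2^2}{2n^2}\ge\eta ,
\]
so (\ref{eq:step}) follows from Lemma \ref{lem:cut}. Since $h_G(K)\le\|G\|_q\le1$, iteration yields $\EE\,h_G(K_m)^2\le e^{-\eta m}$.

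If the reconstruction fails, then by Lemma \ref{lem:cone} the cone $K_m$ contains some $\Delta$ with $\|\Delta\|_p=1$. In that case
\begin{equation}\label{eq:end}
\sum_Gh_G(K_m)^2\ge\sum_j(E_j,\Delta)^2=\|\Delta\|_2^2\ge\frac{\|\Delta\|_1^2}n\ge\frac1n .
\end{equation}
Markov's inequality gives $p_f(\rho)\le2n^3e^{-\eta m}$. As $96e<261$, this proves (\ref{eq:main}). \qed

\subsection{The exceptional observables}

Two examples explain the form of condition (b). The first shows that a bound on $\mu(C)$ alone cannot suffice.

\begin{example}[Rare observables carrying the whole frame]\label{ex:weight}
Let $\varepsilon=2^{-n}$. Draw each $\varepsilon^{-1/2}E_j$ with probability $\varepsilon/n^2$, and the zero matrix otherwise.
\end{example}

This is a tight frame with $\mu(C)\le\varepsilon$. For polynomially bounded $m$ and large $n$, it satisfies $\mu(C)\le1/(16\sqrt rn^2m)$. Yet all $m$ observables vanish with probability at least $1-m\varepsilon$, and then (\ref{eq:program}) returns $0$.

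The second example shows that $1/(2n^2)$ cannot be replaced by $1/n^2$, even for orthonormal bases.

\begin{example}[One indispensable observable]
Let $n\ge32$ be a power of two, and let $W_1=\id/\sqrt n,W_2,\dots,W_{n^2}$ be the normalized Pauli basis. Put $Z=(|0\rangle\langle0|-|1\rangle\langle1|)/\sqrt2$ and $u=Z-W_1$. Draw uniformly from the matrices $W_j'=W_j-(u,W_j)u$.
\end{example}

Since $\|u\|_2^2=2$, the $W_j'$ arise from the $W_j$ by a reflection. They form an orthonormal basis with $W_1'=Z$. For $j>1$ we have $|(u,W_j)|\le\|Z\|_1\|W_j\|=\sqrt{2/n}$, and so $\|W_j'\|\le3/\sqrt n$. Thus $\mu(C)=1/n^2$ for $\nu=9$. Only $W'_1$ distinguishes $|0\rangle\langle0|$ from $|1\rangle\langle1|$, whence $p_f(|0\rangle\langle0|)\ge1-m/n^2$.

\section{Non-Fourier-type compressed sensing}

Observables of large operator norm can still reconstruct a state with which they are incoherent. This is Theorem 3 of Ref.~\cite{source}. Its proof there also relies on a bound on the size of the observables, so we state it for normalized frames.

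\begin{theorem}[Non-Fourier type]\label{thm:nf}
Let $(w_\alpha)_{\alpha\in S}$ be a normalized tight frame, $\rho$ a state of rank $r$, and $\nu\ge1$. Let $C$ be the set of $\alpha$ that violate one of
\[
\|\PT w_\alpha\|_2^2\le\frac{2\nu r}n,\qquad(w_\alpha,\sgn\rho)^2\le\frac{\nu r}{n^2}.
\]
There is an absolute constant $c$ such that $p_f(\rho)<1/2$ whenever $m\ge c\,\nu rn\ln^3(\nu rn)$ and $\mu(C)\le1/(16\sqrt rn^2m)$.
\end{theorem}

We change the norm and take several measurements at a time. Put $D=\nu rn$, $q=4\lceil\ln D\rceil$ and $\ell=\lceil qD\rceil$. Let $a_\alpha=nw_\alpha$ for $\alpha\notin C$ and $a_\alpha=0$ for $\alpha\in C$. With $\beta$ distributed according to $\mu$, define matrices of size $n+1$ and a norm by
\[
J_\beta(A)=A\oplus\frac{(a_\beta,\PT A)}{\sqrt{\nu r}},\qquad N(A)=\bigl(\EE_\beta\Tr J_\beta(A)^q\bigr)^{1/q}.
\]
The extra entry plays the role of the largest expansion coefficient in Ref.~\cite{gross}. Similar averaged norms are combined with a Rosenthal inequality in Ref.~\cite{yan}.

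Since $\|\PT a_\beta\|_2^2\le2D$, we have $\|A\|_q\le N(A)\le\sqrt{3n}\|A\|_2$. In particular, the dual norm obeys $N^*(X)\le\|X\|_1$. H\"older's inequality also holds with $\EE_\beta\Tr$ in place of $\Tr$. Lemmas \ref{lem:convex} and \ref{lem:cut} therefore hold, with the same proofs, for $N^*$ and $N$ in place of $\|\cdot\|_p$ and $\|\cdot\|_q$. We now define $h_G$ using $N^*$. One further estimate is needed, which is proved in the appendix.

\begin{lemma}[Moment bound]\label{lem:moment}
Under the hypotheses of Theorem \ref{thm:nf}, let $F\in T$ with $N(F)\le4$. Let $Y=\ell^{-1}\sum_{i=1}^\ell(a_{\alpha_i},F)a_{\alpha_i}$, with the $\alpha_i$ drawn independently from $\mu$. Then $N(\EE Y-F)\le1/2$ and $\EE N(Y)^2\le c_0$ for an absolute constant $c_0$.
\end{lemma}

\noindent Proof of Theorem \ref{thm:nf}: Fix $G=\pm E_j$ and $w_1,\dots,w_k$ with $h_G(K_k)>0$, and let $X$ be a maximizer. Choose $A$ with $N(A)=(A,X)=1$, and put $F=\PT A-\sgn\rho$. Since $X\in K$ and $\|A\|\le\|A\|_q\le1$,
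\begin{align*}
(F,X)&=1-(A,QXQ)-(\sgn\rho,X)\ge1,\\
N(F)&\le N(A)+N(QAQ)+N(\sgn\rho)\le1+1+(r+1)^{1/q}\le4 .
\end{align*}
Form $Y$ from the next $\ell$ measurements. By Lemma \ref{lem:moment}, $\EE(Y,X)\ge1/2$, and the Cauchy--Schwarz inequality gives $\EE[(Y,X)^2/N(Y)^2]\ge1/(4c_0)$. Because $K_{k+\ell}\subseteq K_k\cap Y^\perp$, Lemma \ref{lem:cut} shows that every $\ell$ measurements multiply the expectation of $h_G^2$ by at most $1-1/(16c_0q)$. Initially $h_G(K)^2\le N(G)^2\le3n$. Inequality (\ref{eq:end}) still holds when $N^*(\Delta)=1$, so
\[
p_f(\rho)\le6n^4\exp\Bigl(-\frac{\lfloor m/\ell\rfloor}{16c_0q}\Bigr).
\]
This is less than $1/2$ if $c$ is large enough. \qed

\section{Summary}

We have derived the Fourier-type theorem of Ref.~\cite{source} from a midpoint inequality.
\begin{itemize}
\item The frame enters only through the lower bound (\ref{eq:hyp}). An exceptional observable can only make the error cone smaller, so the perfect and imperfect cases have the same proof.
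\item With a different norm, the same two geometric lemmas cover normalized frames of non-Fourier type.
\item Like the theorems they reprove, our results concern an arbitrary fixed state. We have not addressed the separate results of Ref.~\cite{source} on certification and universal reconstruction. For Fourier-type bases, a refined golfing analysis saves one logarithm \cite[Theorem 4]{gross}, and we leave open whether the present method can match it.
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:moment}}

By tightness, $F-\EE Y=n^2\int_C(w_\alpha,F)w_\alpha\md\mu$. Also $\|F\|_2\le\sqrt{2r}\|F\|\le4\sqrt{2r}$, and $m\ge n$ if $c$ is large. Hence
\[
N(\EE Y-F)\le\sqrt{3n}\,n^2\mu(C)\|F\|_2\le\frac{\sqrt{6n}}{4m}\le\frac12 .
\]
In particular $N(\EE Y)\le5$, and it remains to bound $Y-\EE Y$. We use the matrix Rosenthal inequality \cite[Corollary 7.4]{mackey}: if $q$ is a positive multiple of $4$ and the $Z_i$ are independent, centered, bounded Hermitian random matrices, then
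\begin{equation}\label{eq:rosenthal}
\Bigl(\EE\Bigl\|\sum_iZ_i\Bigr\|_q^q\Bigr)^{1/q}\le\sqrt q\,\Bigl\|\Bigl(\sum_i\EE Z_i^2\Bigr)^{1/2}\Bigr\|_q+q\Bigl(\sum_i\EE\|Z_i\|_q^q\Bigr)^{1/q}.
\end{equation}

Fix $\beta$, and for random $\alpha$ put $f=(a_\alpha,F)$ and $H=J_\beta(a_\alpha)$. Then
\[
(\EE f^q)^{1/q}\le4\sqrt{\nu r},\qquad\|H\|\le2n\sqrt{\nu r},\qquad\EE H^2\le2n\,\id .
\]
The first bound follows from $F\in T$ and $N(F)\le4$. The second follows from $\|a_\alpha\|\le n$ and $|(a_\beta,\PT a_\alpha)|\le2D$. The third follows from tightness, which gives $\EE a_\alpha^2\le\sum_jE_j^2=n\id$ and $\EE(\PT a_\beta,a_\alpha)^2\le2D$.

For a unit vector $\psi$, the variable $g=\langle\psi|H^2|\psi\rangle$ thus satisfies $0\le g\le4nD$ and $\EE g\le2n$. By H\"older's inequality,
\[
\EE(f^2g)\le(\EE f^q)^{2/q}(4nD)^{2/q}(2n)^{1-2/q}\le32D(2D)^{2/q}.
\]
The $q$th roots of $2D$, $n+1$ and $\ell$ are bounded by an absolute constant. Consequently $\|\EE(fH)^2\|=O(D)$ and $(\EE\|fH\|_q^q)^{1/q}=O(D)$. Centering $fH$ does not increase the first quantity and at most doubles the second. The matrix $J_\beta(Y-\EE Y)$ is a sum of $\ell$ independent copies of $(fH-\EE(fH))/\ell$, so (\ref{eq:rosenthal}) yields
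\[
\bigl(\EE\|J_\beta(Y-\EE Y)\|_q^q\bigr)^{1/q}=O\bigl(\sqrt{qD/\ell}+qD/\ell\bigr)=O(1),
\]
uniformly in $\beta$. Averaging the $q$th power over $\beta$ gives $(\EE N(Y-\EE Y)^q)^{1/q}=O(1)$, which implies the claim. \qed

\end{document}
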